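\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\FF}{{\cal F}}
\newcommand{\LL}{{\cal L}}
\newcommand{\UU}{{\cal U}}
\newcommand{\YY}{{\cal Y}}
\newcommand{\empt}{\emptyset}
\newcommand{\sem}{\setminus}
\newcommand{\subs}{\subseteq}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}
\newcommand{\opt}{{\sf opt}}

\begin{document}

\title{On the approximability of min-cost $k$-connectivity preservers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spanning subgraph of an $n$-node graph $G$ is a $k$-connectivity preserver if from every node to
every other node it has either $k$ disjoint paths, or as many as $G$ has.
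We study the problem of finding a preserver of minimum cost.
For edge disjoint paths in undirected graphs, approximation ratio $2$ is known.
We determine, up to a factor of $O(\ln\ln n)$, the approximability of the other three versions:
directed edge-connectivity, directed node-connectivity, and undirected node-connectivity.
Each of them admits ratio $O(\ln n)$ for all $k$. When $k$ is part of the input, none of them
admits ratio $o(\ln n/\ln\ln n)$, unless ${\rm NP} \subs {\rm BPTIME}(N^{O(\ln\ln N)})$.
The algorithm also applies to directed $k$-edge-connection with an arbitrary set of demand pairs,
provided that $(u,v)$ is a demand pair for every positive cost edge $uv$.
The lower bound holds already for the $k$-$(S,T)$-connectivity problem in which
all positive cost edges go from $S$ to $T$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{s:intro}
%%%%%%%%%%%%%%%%%%%%%%%%

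Our graphs have no loops, may have parallel edges, and have non-negative edge costs;
$n$ is the number of nodes. A spanning subgraph is identified with its edge set $J$.
We write $\lambda_J(u,v)$ for the maximum number of edge disjoint $uv$-paths in $J$, and
$\kappa_J(u,v)$ for the maximum number of internally node disjoint ones
(every edge from $u$ to $v$ counts as a path). The subject of this paper is the following problem.

\begin{center} \fbox{\begin{minipage}{0.96\textwidth}
\underline{{\sc Min-Cost $k$-Edge-Connectivity Preserver}} \\
{\em Input:} \ \ A directed or undirected graph $G=(V,E)$, edge costs $c$, and an integer $k$. \\
{\em Output:} A min-cost $J \subs E$ with $\lambda_J(u,v) \geq \min\{k,\lambda_G(u,v)\}$ for all distinct $u,v \in V$.
\end{minipage}} \end{center}

Replacing $\lambda$ by $\kappa$ gives {\sc Min-Cost $k$-Node-Connectivity Preserver}.
A feasible solution to either problem is called a {\bf preserver}.
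If $G$ is $k$-connected then these are the classic min-cost $k$-connected spanning subgraph problems.
All four of those have constant approximation ratios: see \cite{KV} for edge-connectivity,
and the recent work of Belgi and Nutov \cite{BN} for node-connectivity.

Much less is known for an arbitrary $G$.
Dinitz, Koranteng, and Kortsarz \cite{DKK} obtained ratio $2$ for undirected edge-connectivity
(they call the problem {\sc $k$-Edge Fault-Tolerant Subgraph}).
For undirected node-connectivity, the survivable network algorithm of Chuzhoy and Khanna \cite{CK} gives ratio $O(k^3\ln n)$.
For digraphs and $k=1$ we get the weighted {\sc Minimum Equivalent Digraph} problem, which has ratio $2$, see \cite{FJJ,KRY}.
Apart from \cite{DKK}, we know of no polylogarithmic ratio that holds for all $k$.

The directed problem is closely tied to network design with general demands.

\begin{center} \fbox{\begin{minipage}{0.96\textwidth}
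\underline{{\sc Min-Cost Pairwise $k$-Edge-Connection}} \\
{\em Input:} \ \ A digraph $G=(V,E)$, edge costs $c$, a set $D$ of ordered node pairs, and an integer $k$. \\
{\em Output:} A min-cost $J \subs E$ with $\lambda_J(u,v) \geq k$ for all $(u,v) \in D$.
\end{minipage}} \end{center}

This problem is {\sc Label Cover} hard even for $k=1$ \cite{DK},
so one asks where the positive cost edges may lie if it is to be tractable.
For {\bf rooted} demands $D=\{r\}\times T$ there are good answers.
Frank \cite{F} proved that the rooted problem is solvable in polynomial time when the heads of all positive cost edges lie in $T$.
Nutov \cite{N}, extending a result of Chan, Laekhanukit, Wei, and Zhang \cite{CLWZ},
obtained ratio $O(\ln k \ln |T|)$ when the positive cost edges are quasi-bipartite,
namely, when each of them has an end in $T \cup \{r\}$.
He also pointed out that the standard reductions between connectivity problems destroy this property,
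so they do not carry the result over to node-connectivity or to general demands.

We use a condition that makes sense for any $D$.
Call an instance {\bf direct} if $(u,v) \in D$ for every positive cost edge $uv$.
Frank's instances become direct once we add $k$ zero cost edges from every node to $r$,
and demand all pairs $(u,t)$ with $t \in T$ and $u \neq t$.
Direct instances with $D=S \times T$ form the {\sc Standard $k$-$(S,T)$-Connectivity} problem,
for which Cheriyan and Laekhanukit \cite{CL} gave ratio $O(\ln k\ln n)$.
As we shall see, every direct instance is a preserver instance,
and preserver instances behave well under the reductions between
edge- and node-connectivity and between directed and undirected graphs.

\begin{theorem} \label{t:1}
Directed {\sc Min-Cost $k$-Edge-Connectivity Preserver} admits a deterministic polynomial time algorithm with
approximation ratio $1+\ln(n\cdot\min\{k,n\}) \leq 1+2\ln n$.
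\end{theorem}

\begin{corollary} \label{c:1}
Direct instances of {\sc Min-Cost Pairwise $k$-Edge-Connection} admit the ratio of Theorem~\ref{t:1}.
{\sc Min-Cost $k$-Node-Connectivity Preserver} admits ratio $1+2\ln(2n)$ in digraphs,
and twice this ratio in undirected graphs.
\end{corollary}

In view of \cite{BN,DKK} one might hope for a constant ratio.
Our second theorem shows that for unrestricted $k$ the logarithm is essentially necessary.

\begin{theorem} \label{t:2}
Let $k$ be part of the input. Unless ${\rm NP} \subs {\rm BPTIME}(N^{O(\ln\ln N)})$,
none of the following problems admits approximation ratio $o(\ln n/\ln\ln n)$, even for costs in $\{0,1\}$.
\begin{itemize}
\item[{\em (i)}]
{\sc Standard $k$-$(S,T)$-Connectivity}, even if the zero cost edges already contain $k-1$ edge disjoint
$st$-paths for all $s \in S$ and $t \in T$.
\item[{\em (ii)}]
Directed {\sc Min-Cost $k$-Edge-Connectivity Preserver}.
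\item[{\em (iii)}]
{\sc Min-Cost $k$-Node-Connectivity Preserver}, in simple digraphs and in simple undirected graphs.
\end{itemize}
Unless ${\rm NP} \subs {\rm BPP}$, none of them admits a constant ratio.
\end{theorem}

We are not aware of an earlier super-constant hardness result for any of these problems.
Our hard instances have large $k$, so Theorem~\ref{t:2} says nothing about constant $k$.
Also, Theorem~\ref{t:1} does not contain the quasi-bipartite results \cite{CLWZ,N};
the two widen Frank's class of instances in different directions.

The algorithms of \cite{CL,CLWZ,N} raise the connectivity one unit at a time and lose a logarithm on each unit.
We treat all units together. We start from a solution that is feasible with the help of some artificial edges, called tokens,
and trade the tokens for real edges one by one, using Frank's algorithm.
Two facts make this work.
First, although the demands are arbitrary, the pairs separated by a {\em tight} cut
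always form a complete bipartite graph (Lemma~\ref{l:rect}).
Second, any feasible solution contains pairwise disjoint replacements for all the tokens (Lemma~\ref{l:pack}).
Removing the cheapest token is modeled on removing the cheapest core in \cite{FL,CL,N-cr},
and the pairs of sets that we attach to cuts are in the spirit of Frank and Jord\'an \cite{FJ}.
Lemma~\ref{l:pack} is a relative of Edmonds' disjoint branchings theorem \cite{E} and of its extension by Szeg\H{o} \cite{S},
and its proof follows the pattern of Lov\'asz \cite{L}.

For Theorem~\ref{t:2} we take $L$ randomly interleaved layers of {\sc Label Cover} constraints over the same variables.
In a satisfiable instance one cheap solution serves all layers, and otherwise we must pay for the layers almost separately.
Random constructions of {\sc Label Cover} instances of large girth were used before by Dinitz, Kortsarz, and Raz \cite{DKR}.
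The main work is to turn all $L$ layers into minimum cuts of a single digraph,
although the minimum cuts entered by any one edge are closed under union and intersection.

We end the introduction with some further related work.
Every undirected graph has a preserver with $O(kn)$ edges (assuming that it is simple, in the node version) \cite{NI},
but this gives no guarantee on the cost.
Size bounds for preserving strong connectivity in digraphs are studied in \cite{HSW}.
If $D=S \times T$ and any number of edges from $S$ to $T$ can be added at unit cost each,
then the optimum is given by the min-max theorem of \cite{FJ}.
With no condition on the positive cost edges, even the rooted problem is {\sc Label Cover} hard \cite{CLNV},
and has no ratio $o(|T|/\ln|T|)$ unless ${\rm NP}={\rm ZPP}$ \cite{LCLZ}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Replacing tokens by edges (Theorem~\ref{t:1})} \label{s:t1}
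%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We begin with a standard observation, valid for directed and undirected graphs.

\begin{lemma} \label{l:missing}
$J \subs E$ is a $k$-edge-connectivity preserver if and only if $\lambda_J(u,v) \geq k$ for every $uv \in E \sem J$.
The same holds for node-connectivity, with $\kappa$ in place of $\lambda$.
\end{lemma}
\begin{proof}
If $uv \in E \sem J$ then $\lambda_G(u,v)>\lambda_J(u,v)$, so the condition is necessary.
Suppose that it holds but $\lambda_J(a,b)<\min\{k,\lambda_G(a,b)\}$.
By Menger's Theorem some set $F$ of $\lambda_J(a,b)$ edges meets all $ab$-paths in $J$, while some $ab$-path in $G$ avoids $F$.
As $|F|<k$, each edge $uv \notin J$ of this path can be replaced by a $uv$-path in $J$ that avoids $F$, a contradiction.
For $\kappa$ the proof is the same, where now $F$ consists of $ab$-edges and of nodes other than $a,b$.
\end{proof}

Corollary~\ref{c:1} now follows from Theorem~\ref{t:1}. We may always assume that a solution contains all zero cost edges.
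In a feasible direct instance, a preserver satisfies all demands, and by Lemma~\ref{l:missing}
a solution that satisfies all demands is a preserver.
For directed node-connectivity, split each node $w$ into a zero cost edge $w^{\sf in}w^{\sf out}$ and replace
each edge $uv$ by $u^{\sf out}v^{\sf in}$. Then $\kappa_J(u,v)$ becomes the edge-connectivity from $u^{\sf out}$ to $v^{\sf in}$,
so by Lemma~\ref{l:missing} the two instances have the same solutions.
For an undirected graph, replace every edge by two opposite edges of the same cost.
An undirected preserver gives a directed one of twice the cost,
and the underlying graph of a directed preserver is an undirected preserver.

Let us turn to Theorem~\ref{t:1}.
An edge {\bf enters} a set $X \subs V$ if $X$ contains its head but not its tail;
$d_J(X)$ is the number of edges of $J$ that enter $X$.
For distinct nodes $u,v$ write $u \Ra v$ if $\lambda_G(u,v) \geq k$. This relation always refers to the input graph. Let
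$$
A(X)=\{u \notin X: u \Ra v \mbox{ for some } v \in X\}, \qquad
B(X)=\{v \in X: u \Ra v \mbox{ for some } u \notin X\} .
$$
We call $X$ {\bf relevant} if one of these sets, and hence both, is non-empty.
Let $J_0$ be the set of edges $uv$ with $u \not\Ra v$.
By Lemma~\ref{l:missing} and Menger's Theorem, $J$ is a preserver if and only if
$J_0 \subs J$ and $d_J(X) \geq k$ for all relevant $X$.
For $J_0 \subs J \subs E$ let $\tau(J)$ be the optimal value of the LP
$$
\min\Big\{\sum_{e \in E \sem J} c(e)x_e \ : \ x \in [0,1]^{E \sem J}, \
\sum_{e \text{ enters } X} x_e \geq k-d_J(X) \ \mbox{ for all relevant } X \Big\} .
$$
Then $c(J_0)+\tau(J_0) \leq \opt$, and $\tau(J)$ does not increase when edges are added to $J$.

A {\bf state} is a pair $(J,m)$ with $J_0 \subs J \subs E$ and $m:V \to \{0,1,\ldots,k\}$.
We say that there are $m(v)$ {\bf tokens} at $v$, and write $m(B)=\sum_{v \in B}m(v)$.
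A token at $v$ acts as one edge into $v$ that may start at any node $u$ with $u \Ra v$.
Accordingly, the state is {\bf feasible} if
\begin{equation} \label{e:p}
p(X):=d_J(X)+m(B(X)) \geq k \qquad \mbox{for every relevant } X .
\end{equation}
If $(J,0)$ is feasible then $J$ is a preserver.
Let ${\bf 1}_t$ be the indicator vector of a node $t$. The following lemma is proved in Section~\ref{s:step}.

\begin{lemma} \label{l:step}
Given a feasible state $(J,m)$ with $m(V) \geq 1$, one can find in polynomial time a node $t$ with $m(t) \geq 1$
and an edge set $I \subs E \sem J$ such that $(J \cup I,m-{\bf 1}_t)$ is feasible and
$$c(I) \leq \frac{\tau(J)}{m(V)} \ .$$
\end{lemma}

It remains to find a cheap feasible state with few tokens.
Compute an optimal solution $x$ for $\tau(J_0)$; this LP has a polynomial size flow formulation.
Shifting value among parallel edges towards the cheaper ones,
we may assume that for each ordered pair $u,v$ at most one edge $e=uv$ is {\bf fractional}, namely, has $0<x_e<1$.

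\medskip

\begin{algorithm}[H]
\caption{{\sc Token-Replacement}$(G,c,k)$} \label{alg:1}
$J \gets J_0 \cup \{e:x_e=1\}$ \\
$m(v) \gets \min\{k, \mbox{ number of fractional edges with head } v\}$ for all $v \in V$ \\
\While{$m(V) \geq 1$}
{find $t$ and $I$ as in Lemma~\ref{l:step} \\
$J \gets J \cup I$, \ $m \gets m-{\bf 1}_t$}
\Return{$J$}
\end{algorithm}

\medskip

Let $(J_1,m_1)$ be the state after line 2.
A relevant set $X$ is entered by at least $k-d_{J_1}(X)$ fractional edges, and their heads lie in $B(X)$.
Hence this state is feasible.
Moreover, $m_1(V) \leq n\cdot\min\{k,n\}$ and $c(J_1)+\tau(J_1) \leq c(J_0)+\tau(J_0) \leq \opt$.
So the algorithm returns a preserver of cost at most
$$
c(J_1)+\tau(J_1)\sum_{i=1}^{m_1(V)} \frac{1}{i} \ \leq \ \big(1+\ln(n \cdot \min\{k,n\})\big)\cdot \opt \ .
$$
This gives Theorem~\ref{t:1}, once Lemma~\ref{l:step} is proved.
If $G$ has no parallel edges then the LP need not be solved:
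we get the same bound by starting with $J=J_0$ and treating all other edges as fractional.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{l:step}} \label{s:step}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a feasible state $(J,m)$, and define $p(X)$ by the formula in (\ref{e:p}) for all $X \subs V$.
A set $X$ is {\bf tight} if it is relevant and $p(X)=k$.
For $t \in V$ let $\FF_t$ be the family of tight sets $X$ with $t \in B(X)$.
An edge set {\bf covers} $\FF_t$ if each member of $\FF_t$ is entered by one of its edges.
We will often use that if $uv \in E \sem J$ enters $X$, then $u \Ra v$, so $u \in A(X)$ and $v \in B(X)$.

\subsection{Roadmap of the proof}

\begin{enumerate}
\item[{\bf (A)}]
Removing a token at $t$ lowers $p(X)$ by $1$ if $t \in B(X)$, and does not change $p(X)$ otherwise.
So $(J \cup I,m-{\bf 1}_t)$ is feasible whenever $m(t) \geq 1$ and $I \subs E \sem J$ covers $\FF_t$.
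\item[{\bf (B)}]
{\bf Lemma~\ref{l:rect}} states that if $X$ is tight then $u \Ra t$ for all $u \in A(X)$ and $t \in B(X)$.
This allows us to uncross tight sets ({\bf Lemma~\ref{l:uncross}}),
and to compute a min-cost cover $I \subs E \sem J$ of $\FF_t$ in polynomial time (Section~\ref{ss:impl}).
\item[{\bf (C)}]
{\bf Lemma~\ref{l:pack}} states that if $w:V \to \mathbb{Z}_{\geq 0}$ and a multiset $M$ of edges from $E \sem J$ satisfy
$d_M(X) \geq w(B(X))$ for all tight $X$, then $M$ has $w(V)$ pairwise disjoint parts,
of which $w(t)$ are covers of $\FF_t$, for each $t$.
\item[{\bf (D)}]
Take a rational optimal solution $x$ for $\tau(J)$ and an integer $N \geq 1$ such that $Nx$ is integral.
Let $M$ have $Nx_e$ copies of each edge $e$, and let $w=Nm$.
For tight $X$ we have $d_M(X) \geq N(k-d_J(X))=w(B(X))$.
By (C) we get $N \cdot m(V)$ covers of total cost at most $N\tau(J)$.
So for some $t$ with $m(t) \geq 1$, the family $\FF_t$ has a cover of cost at most $\tau(J)/m(V)$.
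\item[{\bf (E)}]
The algorithm computes a min-cost cover of $\FF_t$ for each $t$ with $m(t) \geq 1$, and returns the cheapest one.
By (A) and (D) it has the properties claimed in Lemma~\ref{l:step}.
\end{enumerate}

\subsection{Implementation} \label{ss:impl}

Let $m(t) \geq 1$, $m'=m-{\bf 1}_t$, and $T_t=\{u:u \Ra t\}$.
We may assume that $T_t \neq \empt$, as otherwise $\FF_t$ is empty; in particular $k \leq |E|$.
The set $E \sem J$ covers $\FF_t$, since $d_G(X) \geq k>d_J(X)$ for $X \in \FF_t$.
By Lemma~\ref{l:rect}, an edge of $E \sem J$ that enters a member of $\FF_t$ has its tail in $T_t$.
Discard the edges of $E \sem J$ with tail outside $T_t$, and set the cost of the edges of $J$ to zero.
For each $v \in V$ add a new node $v'$, with $k$ zero cost edges $uv'$ for every $u \Ra v$, and $m'(v)$ zero cost edges $v'v$.

Fix $X \subs V$, and add to it new nodes so as to minimize the number of entering new edges.
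If $v \notin B(X)$, then putting $v'$ on the side of $v$ contributes $0$.
If $v \in B(X)$, then $v'$ contributes $m'(v)$ when it is outside and at least $k \geq m'(v)$ when it is inside.
So the minimum is $m'(B(X))$.
By Menger's Theorem, a set $I$ of remaining edges from $E \sem J$, together with $J$ and the new edges, has
$k$ edge disjoint $ut$-paths for all $u \in T_t$ if and only if
$$
d_I(X)+d_J(X)+m'(B(X)) \geq k \qquad \mbox{for all } X \subs V \mbox{ with } t \in B(X) .
$$
The left-hand side equals $d_I(X)+p(X)-1$, so this holds exactly when $I$ covers $\FF_t$.
After reversing all edges we have a rooted instance with root $t$ and terminal set $T_t$,
in which every positive cost edge has a terminal as its head.
Frank's algorithm \cite{F} solves it optimally in polynomial time.
In total, Algorithm~\ref{alg:1} makes at most $n^3$ calls to Frank's algorithm.

\subsection{Proofs of Lemmas}

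The function $p$ is submodular on all subsets of $V$.
Indeed, $d_J$ is submodular. A node in $B(X \cap Y)$ or in $B(X \cup Y)$ lies in $B(X) \cup B(Y)$,
and a node in both of them lies in $B(X) \cap B(Y)$. So $m(B(X))$ is submodular as well.

\begin{lemma} \label{l:rect}
If $X$ is tight then $u \Ra t$ for all $u \in A(X)$ and $t \in B(X)$.
\end{lemma}
\begin{proof}
Otherwise there is $Z \subs V$ with $t \in Z$, $u \notin Z$, and $d_G(Z)<k$.
Such a set is not relevant, so $p(Z)=d_J(Z)<k$.
On the other hand $t \in B(X \cap Z)$ and $u \in A(X \cup Z)$, so $X \cap Z$ and $X \cup Z$ are relevant.
We get the contradiction $2k \leq p(X \cap Z)+p(X \cup Z) \leq p(X)+p(Z)<2k$.
\end{proof}

Call $X,Y$ {\bf dependent} if $u \Ra v$ for some $u \notin X \cup Y$ and $v \in X \cap Y$.
For example, two sets entered by the same edge of $E \sem J$ are dependent.

\begin{lemma} \label{l:uncross}
If $X,Y$ are dependent tight sets then $X \cap Y$ and $X \cup Y$ are tight,
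$B(X \cap Y)=B(X) \cap B(Y)$, and $B(X \cup Y)=B(X) \cup B(Y)$.
\end{lemma}
\begin{proof}
Let $u,v$ be as in the definition. They show that $X \cap Y$ and $X \cup Y$ are relevant,
so both are tight by (\ref{e:p}) and submodularity.
Each set $W$ among $X,Y,X \cap Y,X \cup Y$ has $u \in A(W)$, so $B(W)=\{t \in W:u \Ra t\}$ by Lemma~\ref{l:rect}.
The two equalities follow.
\end{proof}

This completes part {\bf (B)}. The next lemma is part {\bf (C)}.

\begin{lemma} \label{l:pack}
Let $w:V \to \mathbb{Z}_{\geq 0}$ and let $M$ be a multiset of edges from $E \sem J$
such that $d_M(X) \geq w(B(X))$ for every tight $X$.
Then there are pairwise disjoint $I_{t,i} \subs M$, for $t \in V$ and $1 \leq i \leq w(t)$, such that $I_{t,i}$ covers $\FF_t$.
\end{lemma}
\begin{proof}
Fix $t$ with $w(t) \geq 1$ and let $w'=w-{\bf 1}_t$.
By induction on $w(V)$, it suffices to find a cover $I \subs M$ of $\FF_t$ such that
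\begin{equation} \label{e:inv}
d_{M \sem I}(X) \geq w'(B(X)) \qquad \mbox{for every tight } X .
\end{equation}
We grow $I$ from the empty set while keeping (\ref{e:inv}).
A tight set is {\bf critical} if it satisfies (\ref{e:inv}) with equality.
By Lemma~\ref{l:uncross} and the submodularity of $d_{M \sem I}$, the union of two dependent critical sets is critical.
As long as $I$ does not cover $\FF_t$, we choose an inclusion minimal $C \in \FF_t$ with $d_I(C)=0$,
and add to $I$ an edge of $M \sem I$ that enters $C$ and enters no critical set.
This keeps (\ref{e:inv}), so we only have to show that such an edge exists.

We first claim that $C$ contains the tails of all edges of $I$.
Let $e=uv \in I$, let $C_e$ be the set for which $e$ was added, and suppose that $u \notin C$.
By Lemma~\ref{l:rect} applied to $C_e$ we have $u \Ra t$.
Hence $C$ and $C_e$ are dependent, and $C \cap C_e \in \FF_t$ by Lemma~\ref{l:uncross}.
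Just before $e$ was added, no edge of $I$ entered $C$ or $C_e$, so none entered $C \cap C_e$.
The minimality of $C_e$ gives $C_e \subs C$. But then $e$ enters $C$, which contradicts $d_I(C)=0$.

Now suppose that every edge of $M \sem I$ that enters $C$ also enters a critical set.
We define critical sets $Y_1,Y_2,\ldots$, and write $W_i=C \cup Y_1 \cup \cdots \cup Y_i$, so $W_0=C$.
If some edge $e_i \in M \sem I$ enters $W_{i-1}$ but none of $Y_1,\ldots,Y_{i-1}$, then $e_i$ enters $C$,
and we let $Y_i$ be inclusion maximal among the critical sets that $e_i$ enters.
The edges $e_i$ are distinct, so the process stops, say at $W=W_q$.
Since $e_i$ enters both $W_{i-1}$ and $Y_i$, repeated use of Lemma~\ref{l:uncross} shows that $W$ is tight and
$$B(W)=B(C) \cup B(Y_1) \cup \cdots \cup B(Y_q) .$$

Suppose that $j<i$ and $v \in B(Y_j) \cap B(Y_i)$.
The tail $u$ of $e_i$ lies outside $Y_i \cup Y_j$, and $u \Ra v$ by Lemma~\ref{l:rect} applied to $Y_i$.
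Thus $Y_i$ and $Y_j$ are dependent. Their union is then a critical set that $e_i$ enters, so $Y_j \subs Y_i$.
Consequently, if $\YY$ is the family of inclusion maximal sets among $Y_1,\ldots,Y_q$,
then the sets $B(Y)$ with $Y \in \YY$ are pairwise disjoint.

Since the process has stopped, every edge of $M \sem I$ that enters $W$ enters a member of $\YY$.
By the claim, no edge of $I$ enters $W$. As $t \in B(W)$, we obtain
$$
d_M(W) \leq \sum_{Y \in \YY} d_{M \sem I}(Y)=\sum_{Y \in \YY} w'(B(Y)) \leq w'(B(W))=w(B(W))-1 \ ,
$$
contrary to the assumption on $M$.
\end{proof}

Lemma~\ref{l:step} is now proved, and with it Theorem~\ref{t:1} and Corollary~\ref{c:1}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of approximation (Theorem~\ref{t:2})} \label{s:t2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We pass through an intermediate problem.
An {\bf $L$-layered system} consists of a set $U$ of {\bf variables} and, for each {\bf level} $j=1,\ldots,L$,
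a partition of $U$ into {\bf clauses}. All clauses have the same size $K$.
Clauses of different levels are regarded as different, and $\ell(C)$ denotes the level of a clause $C$.
Each clause $C$ comes with a rooted forest on the node set $C$ that has at least two roots and at least two leaves.
A set $Y \subs U$ {\bf satisfies} $C$ if it contains all variables of some root-to-leaf path of this forest.

Let $\Gamma$ be the bipartite incidence graph of variables and clauses.
A variable is {\bf good} if the nodes of $\Gamma$ at distance at most $5L$ from it induce a tree.
A clause is {\bf good} if all its variables are good.
The next two lemmas are proved in Sections \ref{s:gap} and \ref{s:real}.

\begin{lemma} \label{l:gap}
There is a randomized algorithm that, given a {\sc 3Sat} formula of size $N$ and an integer $L \geq 40$,
computes in time $N^{O(\ln L)}L^{O(L)}$ an $L$-layered system and a number $z$ with the following properties.
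If the formula is satisfiable then some set of $z$ variables satisfies all clauses.
If not, then with probability at least $2/3$, every set that satisfies all good clauses has more than $Lz/200$ variables.
\end{lemma}

\begin{lemma} \label{l:real}
Given an $L$-layered system, one can compute in polynomial time an integer $k$ and a digraph $G_0$,
that has among its nodes two nodes $s_x,t_x$ for each $x \in U$, such that the following holds.
Let $S=\{s_x: x \mbox{ is good}\}$, $T=\{t_x: x \mbox{ is good}\}$, and $G_Y=G_0+\{s_xt_x:x \in Y\}$.
\begin{itemize}
\item[{\em (i)}] $\lambda_{G_0}(s,t) \geq k-1$ for all $(s,t) \in S \times T$.
\item[{\em (ii)}] If $Y$ satisfies all clauses then $\lambda_{G_Y}(s,t) \geq k$ for all $(s,t) \in S \times T$.
\item[{\em (iii)}] If $\lambda_{G_Y}(s,t) \geq k$ for all $(s,t) \in S \times T$ then $Y$ satisfies all good clauses.
\end{itemize}
\end{lemma}

Let us deduce Theorem~\ref{t:2}.
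Take $G=G_U$, give cost $1$ to the edges $s_xt_x$ with $x$ good, and cost $0$ to all other edges.
This is a feasible instance of {\sc Standard $k$-$(S,T)$-Connectivity}, since $U$ satisfies all clauses.
If the formula is satisfiable then $\opt \leq z$.
Otherwise $\opt>Lz/200$ with probability at least $2/3$,
because the good variables used by any solution satisfy all good clauses.
For constant $L$ the reduction is polynomial, so a constant ratio implies ${\rm NP} \subs {\rm BPP}$.
For $L=\max\{40,\lceil \ln N \rceil\}$ the instance has size $N^{O(\ln\ln N)}$.
Then $\ln n=O(L\ln L)$, so the gap is $L/200=\Omega(\ln n/\ln\ln n)$.
This proves part (i), and also part (ii), since the instance is direct.

For part (iii) we apply two polynomial reductions that keep the optimum.
As before, solutions contain all zero cost edges, and we test feasibility by Lemma~\ref{l:missing}.

First, replace each node $v$ by a zero cost complete digraph that has a node $v_e$ for each edge $e$ incident to $v$,
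and replace each edge $e=uv$ by an edge $u_ev_e$ of the same cost. The new digraph is simple.
Let $J'$ correspond to $J$, and let $e=uv \notin J$.
Edge disjoint $uv$-paths in $J$ lift to internally disjoint $u_ev_e$-paths in $J'$,
and contracting the complete digraphs gives the converse. So $\kappa_{J'}(u_e,v_e)=\lambda_J(u,v)$.
This settles directed node-connectivity.

Second, we use the reduction of Lando and Nutov \cite{LN}.
Given a simple digraph on a set $V$ of $n$ nodes, take a copy $V'=\{v':v \in V\}$.
Form an undirected graph with zero cost cliques on $V$ and on $V'$, zero cost edges $vv'$ for $v \in V$,
and an edge $uv'$ of cost $c(uv)$ for each directed edge $uv$.
Let $J'$ correspond to $J$, and let $uv \in E \sem J$.
By Menger's Theorem, $\kappa_J(u,v)$ is the minimum of $n-|P|-|R|$ over disjoint sets
$P \ni u$ and $R \ni v$ with no edge of $J$ from $P$ to $R$.
In $J'$, the two sides of a node cut between $u$ and $v'$ must lie in $V$ and in $V'$, respectively,
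and they are exactly such a set $P$ and the copy of such a set $R$.
So $\kappa_{J'}(u,v')=\kappa_J(u,v)+n$, and we use the requirement $k+n$. Theorem~\ref{t:2} follows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{l:gap}} \label{s:gap}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A {\sc Label Cover} instance consists of a bipartite graph $(V_1 \cup V_2,F)$ with no isolated nodes,
label sets $\Sigma_1$ for $V_1$ and $\Sigma_2$ for $V_2$, and a surjection $\pi_{uv}:\Sigma_1 \to \Sigma_2$
for each $uv \in F$, where $u \in V_1$. Labels $a$ for $u$ and $b$ for $v$ are {\bf consistent} if $\pi_{uv}(a)=b$.
We use the following consequence of the PCP Theorem \cite{ALMSS} and of parallel repetition \cite{R} of the clause-variable game.
For $0<\epsilon<1/2$, a {\sc 3Sat} formula of size $N$ can be turned in time $N^{O(\ln(1/\epsilon))}$ into an instance with
$2 \leq |\Sigma_i| \leq \epsilon^{-O(1)}$, such that some labeling is consistent on all edges if the formula is satisfiable,
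and otherwise every labeling is consistent on at most $\epsilon|F|$ edges. We take $\epsilon=1/L^2$.

\subsection{The construction}

A {\bf type} is a triple $(w,a,i)$, where $w \in V_1 \cup V_2$, $a$ is a label for $w$, and $1 \leq i \leq L$.
For $uv \in F$ define a forest on the $K=L(|\Sigma_1|+|\Sigma_2|)$ types of $u$ and $v$.
For each $w \in \{u,v\}$ and label $a$, the types $(w,a,1),\ldots,(w,a,L)$ form a path, called a {\bf chain} of $(w,a)$.
We join $(u,a,1)$ to $(v,\pi_{uv}(a),L)$, and the roots are the types $(v,b,1)$.
So a root-to-leaf path consists of the two chains of a consistent pair of labels.

Let $M=|F| \cdot K^{11L}$ and $n_w=M\deg(w)$. Create $n_w$ variables of each type $(w,a,i)$; thus $|U|=KM|F|$.
On every level take $M$ copies of the forest of each edge, and call the nodes of these copies {\bf slots}.
A level has $n_w$ slots of type $(w,a,i)$, and we fill them with the variables of this type by a uniformly random bijection.
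All these bijections are independent. The filled forests are the clauses.
Since $K=L^{O(1)}$, the running time is as claimed. Let $z=2LM|F|$.

If some labeling is consistent on all edges, take all variables whose type is $(w,a,i)$ with $a$ the label of $w$.
These are $\sum_w Ln_w=z$ variables, and they satisfy all clauses.

\subsection{Unsatisfiable formulas}

We claim that each of the following two events has probability at least $5/6$.
\begin{enumerate}
\item[{\bf (A)}] At most $LM|F|/8$ clauses are not good.
\item[{\bf (B)}] For every $(w,a)$ and $q \leq n_w/16$, any $q$ of the $Ln_w$ chains of $(w,a)$
together contain at least $Lq/2$ distinct variables.
\end{enumerate}

For (A), explore $\Gamma$ from a fixed variable by breadth first search,
revealing one at a time the edges incident to nodes at distance at most $5L$.
All degrees are at most $K$, so fewer than $\Delta=K^{5L+2}$ edges are revealed.
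Each of them leads to a uniformly random node among at least $M-\Delta$ candidates,
of which at most $\Delta$ were seen before.
So the variable fails to be good with probability at most $\Delta^2/(M-\Delta) \leq 1/(48K)$.
By Markov's inequality, with probability at least $5/6$ at most $M|F|/8$ variables are not good.
Each of them lies in $L$ clauses, and (A) follows.

For (B), fix $q$ chains and reveal their $Lq$ slots one at a time.
Whatever was revealed before, a slot repeats an earlier variable with probability at most $q/(n_w-q) \leq 2q/n_w$.
So at least $Lq/2$ repeats occur with probability at most $2^{Lq}(2q/n_w)^{Lq/2}=\theta^{Lq/2}$, where $\theta=8q/n_w \leq 1/2$.
There are at most $(eLn_w/q)^q=(8eL/\theta)^q$ choices of the chains.
As $L \geq 40$, the failure probability for given $w,a,q$ is at most
$$
\big(8eL\,\theta^{L/2-1}\big)^q \leq (\theta/8)^q=(q/n_w)^q \leq \frac{q}{n_w}\cdot 16^{1-q} \ .
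$$
The sum over $q \geq 1$ is at most $2/M$. There are at most $K|F|$ pairs $(w,a)$, so (B) fails with probability at most $1/6$.

Now assume that the formula is unsatisfiable and that (A) and (B) hold.
Suppose that $Y$ satisfies all good clauses and $|Y| \leq Lz/200=L^2M|F|/100$.
Let $y(w,a)$ be the number of variables in $Y$ with a type of the form $(w,a,i)$.
Call a label $a$ {\bf heavy} for $w$ if $y(w,a) \geq Ln_w/48$, and {\bf light} otherwise.
Let $h(w)$ be the number of heavy labels for $w$. Then
$$
\sum_{uv \in F}\big(h(u)+h(v)\big)=\sum_w \deg(w)h(w) \leq \frac{48|Y|}{LM} \leq \frac{L|F|}{2} \ .
$$
So at least $|F|/2$ edges $uv$ have $h(u)+h(v) \leq L$, and hence $h(u)h(v) \leq L^2/4$.
Give each node a random heavy label, or any label if it has no heavy one.
If such an edge has a consistent pair of heavy labels, then this labeling is consistent on it with probability at least $4/L^2$.
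Thus at most $\epsilon L^2|F|/4=|F|/4$ of these edges have such a pair, and at least $|F|/4$ edges have none.
By (A), the latter edges have at least $LM|F|/8$ good clauses.
In each of these clauses, $Y$ contains a whole chain of a light label.

On the other hand, if $a$ is light for $w$ then $Y$ contains at most $2y(w,a)/L$ chains of $(w,a)$.
Otherwise it contains $q=\lfloor 2y(w,a)/L \rfloor+1 \leq n_w/24+1 \leq n_w/16$ chains,
and by (B) they have $Lq/2>y(w,a)$ or more variables.
So $Y$ contains at most $2|Y|/L \leq LM|F|/50$ chains of light labels.
This contradiction proves Lemma~\ref{l:gap}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{l:real}} \label{s:real}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A node set $X$ of $G_0$ will be described by two sets of variables,
$A=\{x:s_x \notin X\}$ and $B=\{x:t_x \in X\}$. The edge $s_xt_x$ enters $X$ exactly when $x \in A \cap B$.

A path in $\Gamma$ is {\bf descending} if the levels of its clauses strictly decrease along it; its length is at most $2L$.
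For nodes $\alpha,\beta$ of $\Gamma$ write $\alpha \succeq \beta$ if there is a descending path from $\alpha$ to $\beta$,
possibly of length $0$.
The pair $(A,B)$ is {\bf ordered} if $a \succeq b$ for all $a \in A$ and $b \in B$.
Let $\Gamma[B]$ be the subgraph of $\Gamma$ induced by $B$ and the clauses that meet $B$.
We call $B$ {\bf connected} if $B \neq \empt$ and $\Gamma[B]$ is connected. Let
$$
\chi(B)=|\{C:C \cap B \neq \empt\}|-(L-1)|B| \ .
$$
This is the number of nodes minus the number of edges of $\Gamma[B]$.
So if $\Gamma[B]$ is a forest then $\chi(B)$ is the number of its components.

\subsection{Roadmap of the proof}

\begin{enumerate}
\item[{\bf (A)}]
In Section~\ref{ss:digraph} we define an integer valued function $Q(A,B)$ and integers $Q^* \geq 1$ and $W \geq \max Q$.
We then build $G_0$, with two special nodes $\rho,\sigma$, so that the following holds.
If $A,B \neq \empt$ and $d_{G_0}(X)<k$, then $\rho \notin X$, $\sigma \in X$, and $(A,B)$ is ordered.
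For an ordered pair $(A,B)$, the minimum of $d_{G_0}(X)$ over the sets $X$ that give this pair
and have $\rho \notin X$ and $\sigma \in X$ equals
\begin{equation} \label{e:cut}
k-1+\big(Q^*-Q(A,B)\big)+W\big(\chi(A)+\chi(B)-2\big) \ .
\end{equation}
\item[{\bf (B)}]
{\bf Lemma~\ref{l:upper}} deals with ordered pairs of connected sets in which $A$ has a good variable.
It states that $Q(A,B) \leq Q^*$, and that in case of equality $A \cap B$ meets every root-to-leaf path of some clause.
\item[{\bf (C)}]
Suppose that $X$ misses a node $s_a \in S$, contains a node of $T$, and has $d_{G_0}(X)<k$.
By (A) the pair $(A,B)$ is ordered, so $A \cup B$ lies within distance $4L$ of the good variable $a$.
Hence $\Gamma[A]$ and $\Gamma[B]$ are forests.
Both are connected, as otherwise (\ref{e:cut}) is at least $k-1+Q^* \geq k$.
By (B) we get $Q(A,B)=Q^*$ and $d_{G_0}(X)=k-1$.
Moreover, if $Y$ satisfies all clauses then $Y$ meets $A \cap B$, so $d_{G_Y}(X) \geq k$.
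This gives parts (i) and (ii) of Lemma~\ref{l:real}.
\item[{\bf (D)}]
Suppose that $Y$ does not satisfy some good clause.
{\bf Lemma~\ref{l:lower}} provides an ordered pair of sets, both meeting this clause,
with $\chi(A)=\chi(B)=1$, $Q(A,B)=Q^*$, and $A \cap B \cap Y=\empt$.
By (\ref{e:cut}), in $G_Y$ some node of $S$ is separated from some node of $T$ by $k-1$ edges. This gives part (iii).
\end{enumerate}

\subsection{The digraph} \label{ss:digraph}

Each clause $C$ gets a multiset of ordered pairs of its variables, called {\bf links}.
For each edge $xy$ of its forest we take $(x,y)$ and $(y,x)$,
and for each $x \in C$ we take $K-\deg(x) \geq 1$ copies of $(x,x)$, where the degree is in the forest.
So there are $K^2$ links, and each variable of $C$ is the first entry of $K$ links and the second entry of $K$ links.
A link $(x,y)$ is {\bf met} if $x \in B$ or $y \in A$.
Let $\omega_C(A,B)$ be the number of links $(x,y)$ of $C$ with both $x \in B$ and $y \in A$.

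Write $[\cdot]$ for the indicator of a statement and $r^+=\max\{r,0\}$. Let $\gamma=LK(K-1)+1$ and
\begin{align*}
g^\dn_C(B)&=[B \mbox{ contains all roots of } C]+LK\,(|B \cap C|-1)^+ , \\
g^\up_C(A)&=[A \mbox{ contains all leaves of } C]+LK\,(|A \cap C|-1)^+ .
\end{align*}
Note that $g^\dn_C(B)=\gamma$ if $C \subs B$, that $g^\dn_C(B) \leq \gamma-LK$ otherwise,
and that $g^\dn_C(B)=0$ if $|B \cap C| \leq 1$. The same is true for $g^\up_C$. Define
\begin{align*}
Q^\dn(B)&=\sum_C \Big(g^\dn_C(B)-\gamma\,(\ell(C)-1)\,(|B \cap C|-1)^+\Big) , \\
Q^\up(A)&=\sum_C \Big(g^\up_C(A)-\gamma\,(L-\ell(C))\,(|A \cap C|-1)^+\Big) , \\
Q(A,B)&=Q^\up(A)+Q^\dn(B)-\sum_C \omega_C(A,B) \ .
\end{align*}
Informally, $B$ earns $\gamma$ for every clause that it contains,
but a variable that joins $B$ through a clause of level $j$ pays in advance for its $j-1$ clauses of lower level.
Let $Q^*=L(\gamma-K)+1$, and let $W$ be $2\gamma$ times the number of clauses. Then $W \geq \max Q$ and $W \geq L\gamma \geq Q^*$.

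Consider sets $X$ with $\rho \notin X$ and $\sigma \in X$.
For node sets $P,R$, call $[P \not\subs X \mbox{ and } R \cap X \neq \empt]$ a {\bf basic term}.
It is realized by a gadget with two new nodes $v,v'$, an edge from each node of $P$ to $v$,
the edge $vv'$, and an edge from $v'$ to each node of $R$.
Indeed, the minimum over the placements of $v,v'$ of the number of gadget edges that enter $X$ equals the basic term.
For $Z \subs U$ write $s(Z)=\{s_x:x \in Z\}$ and $t(Z)=\{t_x:x \in Z\}$. The following are basic terms.
$$
\begin{array}{c|ccccc}
 & [B \cap Z \neq \empt] & [Z \not\subs B] & [A \cap Z \neq \empt] & [Z \not\subs A] & [y \in A, \ x \in B] \\ \hline
P & \{\rho\} & t(Z) & s(Z) & \{\rho\} & \{s_y\} \\
R & t(Z) & \{\sigma\} & \{\sigma\} & s(Z) & \{t_x\}
\end{array}
$$
Expand $W(\chi(A)+\chi(B))-Q(A,B)$ using $(|B \cap C|-1)^+=|B \cap C|-[B \cap C \neq \empt]$, and likewise for $A$.
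The terms $[B \cap C \neq \empt]$ and $[A \cap C \neq \empt]$ get non-negative coefficients, since $W \geq L\gamma$,
and so do the terms that come from $\omega_C$.
Every other term is a multiple of $[Z \subs B]$ or of $[Z \subs A]$, with $|Z|=1$ if the coefficient is positive.
If the coefficient is negative we substitute $-[Z \subs B]=[Z \not\subs B]-1$, and likewise for $A$.
So for some integer $d_0 \geq 0$, the function
$$d_0+W(\chi(A)+\chi(B))-Q(A,B)$$
is a sum of polynomially many basic terms, counting repetitions.

Let $k=d_0+2W-Q^*+1$, which is positive.
The digraph $G_0$ has the nodes $\rho,\sigma,s_x,t_x$ and a separate gadget for each term of this sum.
In addition it has $k$ copies of each of the edges $s_x\rho$ and $\sigma t_x$ for $x \in U$,
and $k$ copies of $s_at_b$ for all variables $a \not\succeq b$.
If $A,B \neq \empt$ and $d_{G_0}(X)<k$, then these additional edges force $\rho \notin X$, $\sigma \in X$, and $(A,B)$ to be ordered.
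When these three conditions hold, no additional edge enters $X$, and we get (\ref{e:cut}). This proves part {\bf (A)}.

\subsection{Proofs of Lemmas}

The arguments below take place in an induced subtree of $\Gamma$ that contains $\Gamma[A]$ and $\Gamma[B]$,
and that we root at a clause $C^*$.
The words ``parent'' and ``child'' refer to this tree, and the {\bf branch} of $x \in C^*$ is the subtree rooted at $x$.
In the forest of a clause we say ``predecessor'' and ``successor'' instead.

Let $\LL(B)$ be the set of clauses that are children of some $b \in B$ and have lower level than the parent of $b$.
Let $\UU(A)$ be the set of clauses that are children of some $a \in A$ and have higher level than the parent of $a$.

\begin{lemma} \label{l:id}
Let $j=\ell(C^*)$.
If $B$ is connected, meets $C^*$, and the tree path from $C^*$ to each $b \in B$ is descending, then
$$
Q^\dn(B)=g^\dn_{C^*}(B)+(j-1)\gamma-\sum_{C \in \LL(B)}\big(\gamma-g^\dn_C(B)\big) \ .
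$$
If $A$ is connected, meets $C^*$, and the tree path from each $a \in A$ to $C^*$ is descending, then
$$
Q^\up(A)=g^\up_{C^*}(A)+(L-j)\gamma-\sum_{C \in \UU(A)}\big(\gamma-g^\up_C(A)\big) \ .
$$
\end{lemma}
\begin{proof}
If a clause $C \neq C^*$ has a child in $B$, then its parent is in $B$ by connectivity,
and $C \in \LL(B)$ because the path to this child is descending.
Hence $g^\dn_C(B)=0$ for $C \notin \LL(B) \cup \{C^*\}$.
Also, $(|B \cap C|-1)^+$ is the number of children of $C$ in $B$ if $C \neq C^*$, and is one less than this number if $C=C^*$.
A variable of $B$ whose parent has level $i$ contributes exactly $i-1$ clauses to $\LL(B)$. Therefore
$\sum_C(\ell(C)-1)(|B \cap C|-1)^+=|\LL(B)|-(j-1)$, which gives the first formula.
The second one is symmetric.
\end{proof}

The next lemma is part {\bf (B)}.

\begin{lemma} \label{l:upper}
Let $(A,B)$ be an ordered pair of connected sets, and let $A$ contain a good variable $a_0$. Then $Q(A,B) \leq Q^*$.
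If equality holds then $A \cap B$ meets every root-to-leaf path of some clause.
\end{lemma}
\begin{proof}
All descending paths that end in $B$, and all clauses adjacent to them, lie within distance $4L+1$ of $a_0$.
So we can work in the tree induced by the nodes within distance $5L$ of $a_0$.

Among the clauses $C$ with $C \succeq b$ for all $b \in B$, let $C^*$ have minimum level $j$.
Such clauses exist: the level $L$ clause of $a_0$ is one. Root the tree at $C^*$.
We claim that $B$ meets $C^*$ and that $a \succeq C^*$ for all $a \in A$.
Suppose first that $B$ meets two branches. Then $B$ meets $C^*$ by connectivity.
For each $a \in A$ some $b \in B$ lies in another branch,
and the descending path from $a$ to $b$ passes through $C^*$.
Suppose next that $B$ lies in the branch of one variable $x$.
Then $j=1$, as otherwise the level $j-1$ clause of $x$ contradicts the choice of $C^*$.
Hence $B=\{x\}$, and a descending path that ends at $x$ either contains $C^*$ or can be extended to $C^*$.
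This proves the claim. In particular $Q^\dn(B) \leq j\gamma$, by Lemma~\ref{l:id}.

Suppose that $A$ does not meet $C^*$.
The node of $\Gamma[A]$ closest to the root is then a clause $C' \neq C^*$ whose parent is not in $A$.
It lies on the descending path from each $a \in A$ to $C^*$, so $\ell(C')>j$.
Lemma~\ref{l:id} with root $C'$ gives $Q^\up(A) \leq \gamma-LK+(L-j-1)\gamma$.
Thus $Q(A,B) \leq L\gamma-LK<Q^*$.

Now suppose that $A$ meets $C^*$, and let $A_0=A \cap C^*$ and $B_0=B \cap C^*$.
Let $x \in A_0 \cap B_0$ and let $C$ be one of the $L-1$ children of $x$.
If $\ell(C)<j$ then $C \in \LL(B)$. In this case either $\gamma-g^\dn_C(B) \geq LK$,
or $C \subs B$ and $\omega_C(A,B)$ counts the $K$ links $(y,x)$.
If $\ell(C)>j$ then symmetrically $C \in \UU(A)$, and either $\gamma-g^\up_C(A) \geq LK$ or $\omega_C(A,B) \geq K$.
So Lemma~\ref{l:id} gives
\begin{equation} \label{e:Q1}
Q(A,B) \leq (L-1)\gamma-(L-1)K|A_0 \cap B_0|+g^\up_{C^*}(A)+g^\dn_{C^*}(B)-\omega_{C^*}(A,B) \ .
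\end{equation}
Let $\eta \leq 2$ be the sum of the two indicators in $g^\up_{C^*}(A)$ and $g^\dn_{C^*}(B)$.
The number of links of $C^*$ that are met is $\mu=K|A_0|+K|B_0|-\omega_{C^*}(A,B) \leq K^2$.
The right-hand side of (\ref{e:Q1}) equals
\begin{equation} \label{e:Q2}
(L-1)\gamma+\eta-2LK+(L-1)K|A_0 \cup B_0|+\mu \ \leq \ (L-1)\gamma+2-2LK+LK^2 \ = \ Q^* .
\end{equation}

If $Q(A,B)=Q^*$ then $A$ contains all leaves of $C^*$, $B$ contains all its roots, and all its links are met.
On a root-to-leaf path of $C^*$, let $x$ be the first variable that is in $A$.
If $x$ is a root then $x \in B$.
Otherwise its predecessor $y$ is not in $A$, and since the link $(x,y)$ is met, again $x \in B$.
\end{proof}

The last lemma is part {\bf (D)}.

\begin{lemma} \label{l:lower}
If $Y$ does not satisfy a good clause $C^*$, then there is an ordered pair $(A,B)$ of sets that both meet $C^*$,
such that $\chi(A)=\chi(B)=1$, $Q(A,B)=Q^*$, and $A \cap B \cap Y=\empt$.
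\end{lemma}
\begin{proof}
Let $Z$ be the set of $x \in C^*$ such that $Y$ contains the whole forest path from a root to $x$.
Let $A_0=C^* \sem Z$, and let $B_0$ consist of the roots and of the successors of the variables of $Z$.
Then $A_0$ contains all leaves, since $Y$ does not satisfy $C^*$.
Also $B_0 \cap Y=Z$, so $A_0 \cup B_0=C^*$ and $A_0 \cap B_0 \cap Y=\empt$.
Every link $(x,y)$ of $C^*$ is met, because if $y \in Z$ then $y$ and all its forest neighbors are in $B_0$.

The nodes within distance $5L$ of a variable of $C^*$ induce a tree; root it at $C^*$.
Let $A$ consist of all variables $a \succeq C^*$ in the branches of $A_0$,
and let $B$ consist of all variables $b$ with $C^* \succeq b$ in the branches of $B_0$.
Then $\Gamma[A]$ and $\Gamma[B]$ are trees.
The pair is ordered: join the descending paths from $a$ to $C^*$ and from $C^*$ to $b$,
omitting $C^*$ if $a$ and $b$ are in the same branch.
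The tree path between $C^*$ and a variable outside $C^*$ cannot be descending in both directions, so $A \cap B=A_0 \cap B_0$.

Every clause of $\LL(B)$ is contained in $B$ and every clause of $\UU(A)$ is contained in $A$,
so both sums in Lemma~\ref{l:id} vanish.
A clause $C \neq C^*$ that meets $A$ has its parent in $A$, and likewise for $B$.
So $\omega_C(A,B)=0$ unless the parent $x$ of $C$ is in $A_0 \cap B_0$.
In that case one of the sets $A,B$ contains $C$ and the other meets $C$ in $x$ alone, so $\omega_C(A,B)=K$.
Thus (\ref{e:Q1}) holds with equality. By the first paragraph so does (\ref{e:Q2}), and $Q(A,B)=Q^*$.
\end{proof}

This proves Lemma~\ref{l:real}, and finishes the proof of Theorem~\ref{t:2}.

\begin{thebibliography}{99}

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy.
Proof verification and the hardness of approximation problems. {\em J. ACM} 45(3):501--555, 1998.

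\bibitem{BN} A. Belgi and Z. Nutov.
Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs. arXiv:2612.09940, 2026.

\bibitem{CLWZ} C.-H. Chan, B. Laekhanukit, H.-T. Wei, and Y. Zhang.
Polylogarithmic approximation algorithm for $k$-connected directed Steiner tree on quasi-bipartite graphs.
In {\em APPROX/RANDOM}, 2020. arXiv:1911.09150.

\bibitem{CL} J. Cheriyan and B. Laekhanukit.
Approximation algorithms for minimum-cost $k$-$(S,T)$ connected digraphs.
{\em SIAM J. Discrete Math.} 27(3):1450--1481, 2013.

\bibitem{CLNV} J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta.
Approximating rooted Steiner networks. {\em ACM Trans. Algorithms} 11(2), 2014.

\bibitem{CK} J. Chuzhoy and S. Khanna.
An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design.
{\em Theory of Computing} 8:401--413, 2012.

\bibitem{DKK} M. Dinitz, A. Koranteng, and G. Kortsarz.
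Relative survivable network design. In {\em APPROX/RANDOM}, 2022. arXiv:2206.12245.

\bibitem{DKR} M. Dinitz, G. Kortsarz, and R. Raz.
Label cover instances with large girth and the hardness of approximating basic $k$-spanner.
{\em ACM Trans. Algorithms} 12(2), 2016.

\bibitem{DK} Y. Dodis and S. Khanna.
Designing networks with bounded pairwise distance. In {\em STOC}, pages 750--759, 1999.

\bibitem{E} J. Edmonds.
Edge-disjoint branchings. In {\em Combinatorial Algorithms}, pages 91--96. Algorithmics Press, 1973.

\bibitem{FL} J. Fakcharoenphol and B. Laekhanukit.
An $O(\log^2 k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem.
{\em SIAM J. Comput.} 41(5):1095--1109, 2012.

\bibitem{F} A. Frank.
Rooted $k$-connections in digraphs. {\em Discrete Applied Math.} 157(6):1242--1254, 2009.

\bibitem{FJ} A. Frank and T. Jord\'an.
Minimal edge-coverings of pairs of sets. {\em J. Combin. Theory Ser. B} 65(1):73--110, 1995.

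\bibitem{FJJ} G. N. Frederickson and J. J\'aJ\'a.
Approximation algorithms for several graph augmentation problems. {\em SIAM J. Comput.} 10(2):270--283, 1981.

\bibitem{HSW} G. Hoppenworth, T. Saranurak, and B. Wang.
Near-optimal fault-tolerant strong connectivity preservers. arXiv:2510.02562, 2025.

\bibitem{KRY} S. Khuller, B. Raghavachari, and N. Young.
Approximating the minimum equivalent digraph. {\em SIAM J. Comput.} 24(4):859--872, 1995.

\bibitem{KV} S. Khuller and U. Vishkin.
Biconnectivity approximations and graph carvings. {\em J. ACM} 41(2):214--235, 1994.

\bibitem{LN} Y. Lando and Z. Nutov.
Inapproximability of survivable networks. {\em Theoret. Comput. Sci.} 410:2122--2125, 2009.

\bibitem{LCLZ} C. Liao, Q. Chen, B. Laekhanukit, and Y. Zhang.
Almost tight approximation hardness for single-source directed $k$-edge-connectivity.
In {\em ICALP}, 2022. arXiv:2202.13088.

\bibitem{L} L. Lov\'asz.
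On two minimax theorems in graph. {\em J. Combin. Theory Ser. B} 21(2):96--103, 1976.

\bibitem{NI} H. Nagamochi and T. Ibaraki.
A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph.
{\em Algorithmica} 7:583--596, 1992.

\bibitem{N-cr} Z. Nutov.
Approximating minimum-cost edge-covers of crossing biset-families. {\em Combinatorica} 34(1):95--114, 2014.

\bibitem{N} Z. Nutov.
On rooted $k$-connectivity problems in quasi-bipartite digraphs. In {\em CSR}, pages 339--348, 2021. arXiv:2009.10160.

\bibitem{R} R. Raz.
A parallel repetition theorem. {\em SIAM J. Comput.} 27(3):763--803, 1998.

\bibitem{S} L. Szeg\H{o}.
On covering intersecting set-systems by digraphs. {\em Discrete Math.} 234:187--189, 2001.

\end{thebibliography}

\end{document}
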